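# Random Stepsizes Beat the Silver Rate for the Proximity Point Algorithm in Total-Variation-Based Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Shu and Cheng proved that their proximity point algorithm for total variation (TV) based image restoration converges with constant parameters. We show that drawing one of the parameters from an explicit random schedule accelerates it. The schedule does not depend on the data, and no momentum is added. For every fixed problem with a positive definite quadratic data term and a finite convex regularizer, the iterates converge almost surely. After $m$ steps, the squared error at the end of the last completed cycle is almost surely $o(m^{-1.29})$. For a prescribed number $m$ of steps, a variant of the schedule gives expected squared error $O(m^{-40/31})$, with a dimension-free constant. To our knowledge, the best exponent previously obtained with parameters chosen in advance is the silver exponent $\log_2(1+\sqrt2)=1.2715\ldots$. The results hold for the proximal gradient method on every solvable finite-dimensional convex problem whose smooth part has a Lipschitz gradient, and in particular for gradient descent.

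**AMS subject classifications:** 68U10, 65K10, 90C25

**Key words:** Proximity operator, image restoration, total variation, random stepsizes, silver rate.

## 1 Introduction

The total variation model of Rudin, Osher and Fatemi [1] is a standard tool of image restoration. It is nonsmooth and has many unknowns, so it is usually solved by inexpensive first-order iterations.

One family of such iterations contains Chambolle's projected gradient algorithm [2], the Bermúdez-Moreno algorithm studied by Aujol [3], and the FP²O algorithm of Micchelli, Shen and Xu [4]. Zhu, Shu and Cheng [5] unified them. For the problem
$$\min_u\ \tfrac12\langle Au,u\rangle-\langle g,u\rangle+\varphi(Bu),\tag{1.1}$$
with $A$ symmetric positive definite, their scheme is
$$u^m=A^{-1}(g-\lambda B^Tv^m),\qquad v^{m+1}=\kappa v^m+(1-\kappa)(I-\operatorname{prox}_{\varphi/\lambda})(Bu^m+v^m).\tag{1.2}$$
Their main result [5, Propositions 5.5 and 5.6] is that $u^m$ converges to the solution $u^*$, and $v^m$ to a fixed point, when $\varphi$ is convex and Lipschitz, $0<\kappa<1$ and $\lambda\|BA^{-1}B^T\|\le2$. It gives no rate.

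The scheme is a relaxed proximal gradient method for the dual problem, and later work on that method applies to it. Larger parameter ranges are given in [6, 7], and [6] yields $\|u^m-u^*\|^2=o(1/m)$. Beck and Teboulle [8] obtain $O(m^{-2})$ with a different iteration, which adds momentum.

It is harder to determine how fast the iteration itself can be when only its parameters are scheduled. For gradient descent, Altschuler and Parrilo [9, 10] obtained the *silver rate* $O(m^{-\log_2(1+\sqrt2)})$. Bok and Altschuler [11] extended it to the proximal gradient method, which gives the same rate for $\|u^m-u^*\|^2$. The optimized schedules of [12, 13] improve the constant and have the same exponent, which was conjectured to be optimal for deterministic schedules. Random stepsizes give full acceleration for *separable* smooth strongly convex functions [14]. The nonseparable case was left open there, and the dual of a TV model is nonseparable and constrained.

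We show that randomization passes the silver exponent without separability. The contributions are as follows.

- We construct an explicit random schedule, for either $\lambda$ or $\kappa$, under which the whole primal and dual sequences converge almost surely for every finite convex $\varphi$. After $m$ steps, the squared error at the end of the last completed cycle is almost surely $o(m^{-1.29})$.
- For a prescribed number $m$ of steps, we obtain $\mathbb E\|u^m-u^*\|_A^2=O(m^{-40/31})$, where $40/31=1.2903\ldots$.
- We prove these results for the general convex proximal gradient method. Under quadratic growth with condition number $\chi$, the expected objective gap is reduced by a factor $\varepsilon$ in $O(\chi^{0.775}\log(1/\varepsilon))$ steps. The silver exponent for this problem is $0.7864\ldots$.

All guarantees concern an arbitrary problem that is fixed independently of the random draw.

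Section 2 describes the models. Section 3 gives the one-step inequalities and the fixed point formulations. Section 4 defines the algorithms and compares them with earlier ones. Section 5 contains the convergence analysis and ends with the main result, Theorem 5.2. Section 6 concludes.

## 2 Problem formulation

Let $u_{\rm obs}\in\mathbb R^{n^2}$ be a blurred and noisy image, $K$ the blurring matrix, and $B$ the discrete gradient. Put $A=K^TK+\alpha I$ and $g=K^Tu_{\rm obs}$, where $\alpha\geq0$ makes $A$ positive definite. The TVL2 model of [5] is (1.1) with
$$\varphi(y)=\beta\sum_{i=1}^{n^2}\|y_i\|_2\qquad\text{or}\qquad\varphi(y)=\beta\sum_{i=1}^{n^2}\|y_i\|_1,\qquad y_i\in\mathbb R^2 .$$

The TVL1L2 model has the regularizer $\varphi_1(Bu)+\varphi_2(Wu)$, with $W$ a wavelet frame. It takes the form (1.1) after we stack $B$ and $W$ and put $\varphi(y_1;y_2)=\varphi_1(y_1)+\varphi_2(y_2)$. Then (1.2) becomes scheme (4.5) of [5].

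We treat both models together. Throughout, $A$ is any symmetric positive definite matrix, $B$ is any matrix, $\varphi$ is any real-valued convex function, and $L>0$ satisfies
$$L\ge\|BA^{-1}B^T\|.$$
We write $\|u\|_A^2=\langle Au,u\rangle$.

## 3 The proximity operator framework

### 3.1 Proximity operator

Let $h$ be a proper lower semicontinuous convex function on a finite-dimensional Euclidean space. Its proximity operator is
$$\operatorname{prox}_h x=\arg\min_z\{h(z)+\tfrac12\|z-x\|^2\}.$$
Standard facts of convex analysis used below can be found in [15].

Let $f$ be convex and differentiable, and put
$$F=f+h,\qquad G(x)=\inf\{\|s\|^2:s\in\partial F(x)\}.$$
If $G(z)<\infty$, the subgradient inequality and Young's inequality give
$$2\big(F(z)-F(y)\big)\le\theta G(z)+\theta^{-1}\|y-z\|^2\qquad(\theta>0).\tag{3.1}$$

A *step of size* $\tau>0$ maps $x$ to $x^+=\operatorname{prox}_{\tau h}(x-\tau\nabla f(x))$. This point attains the minimum in
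$$\psi_\tau(x)=\min_z\Big\{2\tau\big[f(x)+\langle\nabla f(x),z-x\rangle+h(z)\big]+\|z-x\|^2\Big\}.$$

**Lemma 3.1.** *We have $G(x^+)<\infty$, and*
$$\psi_\tau(x)\le2\tau F(z)+\|x-z\|^2-\|x^+-z\|^2\quad\text{for all }z,\tag{3.2}$$
$$\psi_\tau(x)\ge2\tau F(x)-\tau^2G(x)\quad\text{if }G(x)<\infty.\tag{3.3}$$
*If $\nabla f$ is $1$-Lipschitz and $\tau\le1$, then also*
$$\psi_\tau(x)\ge2\tau F(x^+)+\tau^2G(x^+).\tag{3.4}$$

*Proof.* The function minimized in $\psi_\tau(x)$ is $2$-strongly convex, and the square bracket is at most $F(z)$. This proves (3.2). For $s\in\partial F(x)$, the bracket is at least $F(x)+\langle s,z-x\rangle$. Minimizing over $z$ proves (3.3).

Put $d=x^+-x$ and $e=\nabla f(x^+)-\nabla f(x)$. Then $s=e-d/\tau$ belongs to $\partial F(x^+)$, and
$$\psi_\tau(x)-2\tau F(x^+)-\tau^2\|s\|^2=2\tau\big[f(x)-f(x^+)+\langle\nabla f(x^+),d\rangle\big]-\tau^2\|e\|^2 .$$
For a convex function with $1$-Lipschitz gradient, the last bracket is at least $\frac12\|e\|^2$. This proves (3.4). □

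### 3.2 Fixed point formulations for the TVL2 and TVL1L2 models

Put $u(p)=A^{-1}(g-B^Tp)$ and $\mathcal P=\{p:p\in\partial\varphi(Bu(p))\}$. By the optimality condition for (1.1), $\mathcal P$ is nonempty and $u(p)=u^*$ on $\mathcal P$. The operator of [5] is
$$Sv=(I-\operatorname{prox}_{\varphi/\lambda})(Hv+BA^{-1}g),\qquad H=I-Q,\quad Q=\lambda BA^{-1}B^T.$$
Its fixed point set is $\lambda^{-1}\mathcal P$.

We use two known variational descriptions of these sets. The first is Fenchel duality, as in [8]. The second is the forward-backward envelope of [16].

**Proposition 3.1.** (a) *Let $f(p)=\frac12\|u(p)\|_A^2$ and let $h=\varphi^*$ be the conjugate of $\varphi$. Then $\nabla f(p)=-Bu(p)$ is $L$-Lipschitz, the minimizers of $F$ form the set $\mathcal P$, and*
$$\|u(p)-u^*\|_A^2\le2\big(F(p)-\min F\big).\tag{3.5}$$

(b) *Suppose $0<\lambda L<1$. In the inner product $\langle H\cdot,\cdot\rangle$, the map $I-S$ is the $1$-Lipschitz gradient of a convex function $\Phi$, and*
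$$\|u(\lambda v)-u^*\|_A^2\le\frac{2\lambda}{1-\lambda L}\big(\Phi(v)-\min\Phi\big).\tag{3.6}$$

*Proof.* (a) The inclusion $0\in-Bu(p)+\partial\varphi^*(p)$ is equivalent to $p\in\mathcal P$. Expand the quadratic $f$ at $p^*\in\mathcal P$ and use $-\nabla f(p^*)\in\partial h(p^*)$. This gives
$$F(p)-F(p^*)\ge\tfrac12\langle BA^{-1}B^T(p-p^*),p-p^*\rangle=\tfrac12\|u(p)-u^*\|_A^2 .$$

(b) Let $e$ be the Moreau envelope of $\varphi/\lambda$. It is convex, and $\nabla e=I-\operatorname{prox}_{\varphi/\lambda}$ is $1$-Lipschitz. Define
$$\Phi(v)=\tfrac12\langle Hv,v\rangle-e(Hv+BA^{-1}g).$$
Its gradient in the stated inner product is $v-Sv$. The first-order remainder of $e$ for the increment $Hd$ lies in $[0,\frac12\|Hd\|^2]$. Hence
$$\tfrac12\langle(H-H^2)d,d\rangle\le\Phi(v+d)-\Phi(v)-\langle H(v-Sv),d\rangle\le\tfrac12\langle Hd,d\rangle .$$
Since $H-H^2\succeq(1-\lambda L)Q\succeq0$, the function $\Phi$ is convex with $1$-Lipschitz gradient. Apply the left inequality at a fixed point $v^*$, with $d=v-v^*$. As $\|u(\lambda v)-u^*\|_A^2=\lambda\langle Qd,d\rangle$, we obtain (3.6). □

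## 4 Iterative algorithms based on random schedules

### 4.1 Iterative algorithms for the TVL2 and TVL1L2 models

A *random schedule of length $T$* is a random finite sequence $(\tau_1,\dots,\tau_N)$ of positive numbers with sum $T$, taking finitely many values. The length is deterministic, while the number $N$ of steps may be random. We use the following constants.

| $i$ | $\pi_i$ | $t_i$ | $\mu_i$ | $b_i$ |
|---|---|---|---|---|
| 1 | 0.84 | 0.36 | 0.18 | 0.46 |
| 2 | 0.12 | 0.42 | 0.25 | 0.33 |
| 3 | 0.04 | 0.46 | 0.28 | 0.26 |

In each row, $t_i+\mu_i+b_i=1$. Put $t_0=0$ and $\delta_j=t_j-t_{j-1}$, so that $(\delta_1,\delta_2,\delta_3)=(0.36,0.06,0.04)$.

**Definition 4.1.** For $0<T\le1$, the schedule $\mathcal T(T)$ is the single step $T$. For $T>1$, draw $J\in\{1,2,3\}$ with $\mathbb P(J=i)=\pi_i$, and form the concatenation
$$\mathcal T(T)=\big(\mathcal T(\delta_1T),\ \dots,\ \mathcal T(\delta_JT),\ \ \mu_JT,\ \ \mathcal T(b_JT)\big).\tag{4.1}$$
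The subschedules are drawn independently.

Thus one long step, $\mu_JT$, is taken at the random time $t_JT$. Put
$$\gamma=31/40=0.775 .$$
We use $\mathcal T$ in two ways.

- The **infinite schedule** concatenates independent *cycles* $\mathcal T(2^k)$, $k=0,1,\dots$. Let $m_k$ be the number of steps in cycles $0,\dots,k$. For $m\ge1$, let $\bar m$ be the largest $m_k\le m$.
- The **$m$-step schedule** is $\mathcal T((m/50)^{1/\gamma})$, conditioned on having at most $m$ steps and then padded at the end with steps of size $1$. Proposition 5.2 shows that the conditioning event has probability at least $1/2$.

Given either schedule $(\tau_1,\tau_2,\dots)$, the first algorithm varies $\lambda$ and keeps $\kappa=0$. In the variable $p=\lambda v$ it reads
$$u^m=A^{-1}(g-B^Tp^m),\qquad p^{m+1}=\lambda_m(I-\operatorname{prox}_{\varphi/\lambda_m})\Big(Bu^m+\frac{p^m}{\lambda_m}\Big),\qquad\lambda_m=\frac{\tau_{m+1}}L.\tag{4.2}$$
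The second fixes $\lambda\in(0,1/L)$ and varies $\kappa$, which may be negative:
$$u^m=A^{-1}(g-\lambda B^Tv^m),\qquad v^{m+1}=\kappa_mv^m+(1-\kappa_m)Sv^m,\qquad\kappa_m=1-\tau_{m+1}.\tag{4.3}$$
An iteration of either algorithm costs the same as an iteration of (1.2).

### 4.2 Relation to other algorithms

With constant parameters, (4.2) is the Bermúdez-Moreno algorithm and (4.3) is the scheme of [5].

The recursive pattern "schedule, long step, schedule" comes from the silver schedule [9, 10] and its generalizations [12, 13]. Inequality (5.1) below is modelled on the inequalities defining primitive and $s$-composable schedules in [12, 13]. Here it is required only in expectation, but it must also survive stopping.

The new ingredient is the random time of the long step. Informally, a long step is harmful when the slope drops just after the point where the step is taken. The same drop benefits runs that take the step at other times. Lemma 5.2 expresses gains and losses in terms of the same drops, so they can be averaged. If the table had one row, our argument would require $\mu\le tb$, and the choice $t=b=\sqrt2-1$ would give the silver exponent. Every row of our table has $\mu_i>t_ib_i$.

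This mechanism differs from that of [14], where independent stepsizes are analysed one coordinate at a time.

## 5 Convergence analysis

Until Theorem 5.1 we assume that $F$ attains its minimum and that $\min F=0$. Run a random schedule from a point $a$, with iterates $x^0=a,\dots,x^N=y$, and put
$$\Psi_j=\sum_{l=1}^j\psi_{\tau_l}(x^{l-1}).$$
A *stopping rule* is a set of finite sequences. Its stopping time $\sigma$ is the least $j\in\{0,\dots,N\}$ for which $(\tau_1,\dots,\tau_j)$ belongs to the set. We put $\sigma=\infty$ if there is no such $j$.

**Definition 5.1.** A random schedule of length $T$ is *admissible* for $(f,h)$ if, for every starting point and every stopping rule,
$$\mathbb E\,\Psi_{\min(\sigma,N)}\ge\mathbb E\Big[\mathbf 1_{\{\sigma=\infty\}}\big(2TF(y)+T^2G(y)\big)\Big].\tag{5.1}$$

The analysis has two main parts.

- We show that $\mathcal T(T)$ is admissible. This gives an expected error $O(1/T)$ and controls the intermediate iterates.
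- We show that $\mathcal T(T)$ has $O(T^\gamma)$ steps on average.

The first two lemmas do not use a Lipschitz constant for $\nabla f$.

**Lemma 5.1.** *Let an admissible schedule of length $T$ lead from $a$ to $y$. Let $z$ be a random point with finitely many values in $\operatorname{dom}F$, possibly dependent on the schedule. Then*
$$\mathbb E\big[2T(F(y)-F(z))+T^2G(y)+\|y-z\|^2\big]\le\mathbb E\|a-z\|^2.\tag{5.2}$$
*If $G(a)<\infty$, then*
$$\mathbb E\big[T^{-1}\|a-y\|^2+TG(y)\big]\le2\big(F(a)-\mathbb EF(y)\big),\tag{5.3}$$
$$\mathbb E\big[F(y)+TG(y)\big]\le F(a),\qquad\mathbb EG(y)\le G(a).\tag{5.4}$$

*Proof.* Summing (3.2) gives $\Psi_N\le2TF(z)+\|a-z\|^2-\|y-z\|^2$ for every realization and every $z$. Together with (5.1) for the rule that never stops, this proves (5.2).

The choice $z=a$ gives (5.3). The choice $z=y$ gives $T^2\mathbb EG(y)\le\mathbb E\|a-y\|^2$, which with (5.3) proves the first part of (5.4). For the second part, bound the right side of (5.3) by (3.1) with $z=a$ and $\theta=T$. □

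The next lemma compares a long step with an auxiliary run that omits it.

**Lemma 5.2.** *Let $t,\mu,b>0$ satisfy $t+\mu+b=1$, and let $G(x)<\infty$. From $x$, take a step of size $\mu$ and then an admissible schedule of length $b$, ending at $y$. Put*
$$R=\psi_\mu(x)-2(1-b)F(y)-(1-b^2)G(y),$$
$$\Lambda(s)=t^2-\frac{\mu^2}{b^2}+\Big(t+\frac\mu{b^2}\Big)(s-t).\tag{5.5}$$
*Let $t=s_0<\dots<s_r=1/(1+b)$. Starting from $z_0=x$, obtain $z_l$ from $z_{l-1}$ by independent admissible schedules of lengths $s_l-s_{l-1}$. Then*
$$\mathbb ER+2tF(x)+t^2G(x)\ge\sum_{l=0}^{r-1}\Lambda(s_l)\,\mathbb E\big[G(z_l)-G(z_{l+1})\big].\tag{5.6}$$

*Proof.* Put $z=z_r$, $\rho=(1-b^2)/b^2$ and $M=t+\mu/b^2$. Since $s_r-t=\mu+b^2/(1+b)$, direct calculation gives
$$M=1-b+\rho\mu=\rho(s_r-t),\qquad\Lambda(s_r)=\frac{1-b}{1+b}.\tag{5.7}$$

Let $x^+$ be the point after the long step. Multiply (5.2), for the schedule from $x^+$ to $y$, by $\rho$. Add $(1-b)/b$ times (3.1) with $\theta=b/(1+b)$. The terms in $\|y-z\|^2$ cancel, and we get
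$$\mathbb E\big[2(1-b)(F(y)-F(z))+(1-b^2)G(y)\big]\le\mathbb E\big[\rho\|x^+-z\|^2+\Lambda(s_r)G(z)\big].$$
By (3.2), $\|x^+-z\|^2\le\|x-z\|^2+2\mu F(z)-\psi_\mu(x)$. As $1+\rho=b^{-2}$, it follows that
$$\mathbb ER\ge b^{-2}\psi_\mu(x)-\mathbb E\big[2MF(z)+\rho\|x-z\|^2+\Lambda(s_r)G(z)\big].$$
Now (3.3) yields
$$\mathbb ER+2tF(x)+t^2G(x)\ge\Lambda(s_0)G(x)-\Lambda(s_r)\mathbb EG(z)+\mathbb E\big[2M(F(x)-F(z))-\rho\|x-z\|^2\big].\tag{5.8}$$

The Cauchy-Schwarz inequality and (5.7) give
$$\rho\|x-z\|^2\le M\sum_{l=1}^r\frac{\|z_l-z_{l-1}\|^2}{s_l-s_{l-1}} .$$
Apply (5.3) conditionally to each auxiliary schedule. The last expectation in (5.8) is then at least
$$M\sum_{l=1}^r(s_l-s_{l-1})\mathbb EG(z_l)=\sum_{l=1}^r\big(\Lambda(s_l)-\Lambda(s_{l-1})\big)\mathbb EG(z_l).$$
Summation by parts proves (5.6). □

**Proposition 5.1.** *If $\nabla f$ is $1$-Lipschitz, then $\mathcal T(T)$ is admissible for every $T>0$.*

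*Proof.* For $T\le1$ this follows from (3.4) and $F\ge0$. For $T>1$ we may assume, by induction on $\lceil\log_2T\rceil$, that $\mathcal T(T')$ is admissible for all $T'\le T/2$.

Replace $(f,h)$ by $(Tf,Th)$ and divide all stepsizes by $T$. This changes neither the iterates nor the two sides of (5.1). We may therefore take the total length to be $1$. The subschedules in (4.1) are admissible, and admissible schedules of every length at most $1/2$ are available.

*Step 1: a common auxiliary run.* Put $t_4=0.68$ and $\delta_4=t_4-t_3$. Independently of $J$, run four independent subschedules of lengths $\delta_1,\dots,\delta_4$ in succession from the starting point. Call their endpoints $x_1,\dots,x_4$. The actual run follows the first $J$ of them. Let $\mathbb E_j$ denote conditional expectation given the first $j$ subschedules, and put, for $j\le3$,
$$c_j=2\delta_jF(x_j)+\delta_j^2G(x_j),\qquad U_j=2t_jF(x_j)+t_j^2G(x_j),\qquad\Delta_j=G(x_j)-G(x_{j+1}).$$
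Then $c_1=U_1$ and $c_j\le U_j$. By (5.4), $\mathbb E_j\Delta_l\ge0$ for $l\ge j$.

For $j=1,2$ we have
$$c_{j+1}-U_{j+1}=-2t_j\big(F(x_{j+1})+\delta_{j+1}G(x_{j+1})\big)-t_j^2G(x_{j+1}).$$
Hence (5.4) also gives
$$\mathbb E_j[c_{j+1}-U_{j+1}]\ge-U_j+t_j^2\,\mathbb E_j\Delta_j.\tag{5.9}$$

From each $x_i$, $i\le3$, take the step $\mu_i$ and an independent subschedule of length $b_i$, ending at $y_i$. The actual run ends at $y_J$. Let $R_i$ and $\Lambda_i$ be the quantities of Lemma 5.2 for $(t_i,\mu_i,b_i)$. Formula (5.5) gives the following values, rounded down to four decimals.

| | $t_1$ | $t_2$ | $t_3$ | $t_4$ |
|---|---|---|---|---|
| $\Lambda_1$ | −0.0236 | 0.0491 | 0.0975 | 0.3638 |
| $\Lambda_2$ | | −0.3976 | −0.2889 | 0.3085 |
| $\Lambda_3$ | | | −0.9482 | 0.0642 |

Apply Lemma 5.2 conditionally, with the auxiliary points $x_i,\dots,x_4$ and one further admissible schedule, of length $1/(1+b_i)-t_4\in(0,1/2)$. The last term in (5.6) is nonnegative, by (5.4) and $\Lambda_i(t_4)>0$. Thus
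$$\mathbb E_iR_i\ge-U_i+\sum_{l=i}^3\Lambda_i(t_l)\,\mathbb E_i\Delta_l.\tag{5.10}$$

*Step 2: averaging over the time of the long step.* Put $\Pi_j=\mathbb P(J\ge j)$, so that $(\Pi_1,\dots,\Pi_4)=(1,0.16,0.04,0)$. For $1\le j\le l\le3$, define
$$w_{jl}=\sum_{i=j}^l\pi_i\Lambda_i(t_l)+\Pi_{l+1}t_l^2,\qquad V_j=\Pi_j(c_j-U_j)+\sum_{l=j}^3w_{jl}\,\mathbb E_j\Delta_l,$$
and let $V_4=0$. Since $\Pi_j=\pi_j+\Pi_{j+1}$, inequalities (5.9) and (5.10) imply
$$\Pi_jc_j+\pi_j\mathbb E_jR_j\ge V_j-\mathbb E_jV_{j+1},\qquad j=1,2,3.\tag{5.11}$$

The table gives
$$\begin{aligned}
w_{11}&\ge-0.84(0.0236)+0.16(0.1296)>0.0009,\\
w_{12}&\ge0.84(0.0491)-0.12(0.3976)+0.04(0.1764)>0.0005,\\
w_{13}&\ge0.84(0.0975)-0.12(0.2889)-0.04(0.9482)>0.009.
\end{aligned}$$
It also gives $w_{22}<-0.04$, $w_{23}<0$ and $w_{33}<0$. Consequently, for every realization,
$$V_1\ge0,\qquad V_2\le0,\qquad V_3\le0.\tag{5.12}$$

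*Step 3: stopping.* Fix a stopping rule. Let $\Omega_j$ be the event that no prefix of the concatenation of the first $j$ subschedules, including the whole concatenation, belongs to the rule. This event is determined by those subschedules and is independent of $J$. Also $\Omega_1\supset\Omega_2\supset\Omega_3$.

Given $J$ and the preceding steps, the rule induces a stopping rule on each subschedule of (4.1). We can therefore bound the contributions to $\mathbb E\Psi_{\min(\sigma,N)}$ separately.

- By admissibility, the $j$th initial subschedule contributes at least $\Pi_j\mathbb E[\mathbf 1_{\Omega_j}c_j]$.
- The long step $\mu_i$ contributes $\pi_i\mathbb E[\mathbf 1_{\Omega_i}\psi_{\mu_i}(x_i)]$.
- By admissibility, the subschedule following it contributes at least
$$\mathbb E\big[\mathbf 1_{\{J=i,\,\sigma=\infty\}}\big(2b_iF(y_i)+b_i^2G(y_i)\big)\big].$$

Subtract the right side of (5.1) from the contributions of the third kind. What remains of them is
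$$-\mathbb E\big[\mathbf 1_{\{J=i,\,\sigma=\infty\}}\big(2(1-b_i)F(y_i)+(1-b_i^2)G(y_i)\big)\big].$$
Since $F,G\ge0$, this can only decrease when the event is enlarged to $\{J=i\}\cap\Omega_i$. So the left side of (5.1) minus its right side is at least
$$\begin{aligned}
\sum_{j=1}^3\mathbb E\big[\mathbf 1_{\Omega_j}(\Pi_jc_j+\pi_jR_j)\big]&\ge\sum_{j=1}^3\mathbb E\big[\mathbf 1_{\Omega_j}(V_j-V_{j+1})\big]\\
&=\mathbb E[\mathbf 1_{\Omega_1}V_1]-\sum_{j=2}^3\mathbb E\big[\mathbf 1_{\Omega_{j-1}\setminus\Omega_j}V_j\big]\ \ge\ 0,
\end{aligned}$$
by (5.11) and (5.12). □

**Proposition 5.2.** *For $T\ge0.04$, the expected number $\nu(T)$ of steps in $\mathcal T(T)$ is at most $25T^\gamma-1$. In particular, $\mathcal T((m/50)^{1/\gamma})$ has at most $m$ steps with probability at least $1/2$.*

*Proof.* We use the following upper bounds.

| $s$ | 0.36 | 0.06 | 0.04 | 0.46 | 0.33 | 0.26 |
|---|---|---|---|---|---|---|
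| $s^{\gamma}\le$ | 0.4531 | 0.1131 | 0.0826 | 0.5479 | 0.4236 | 0.3521 |

They give
$$\sum_{j=1}^3\Pi_j\delta_j^\gamma+\sum_{i=1}^3\pi_ib_i^\gamma\le0.999652<1.$$

For $0.04\le T\le1$ the claim holds because $\nu(T)=1$ and $0.04^\gamma>0.08$. For $T>1$, all subschedules have lengths in $[0.04,T/2]$, and their expected number is $2.2$. By induction,
$$\nu(T)=1+\sum_{j=1}^3\Pi_j\nu(\delta_jT)+\sum_{i=1}^3\pi_i\nu(b_iT)\le1+25T^\gamma-2.2\le 25T^\gamma-1 .$$
The last assertion is trivial for $m\le50$, and otherwise follows from Markov's inequality. □

We can now state the result for the proximal gradient method.

**Theorem 5.1.** *On a finite-dimensional Euclidean space, let $f$ be convex with $L$-Lipschitz gradient and let $h$ be proper, lower semicontinuous and convex. Suppose that $F=f+h$ has a nonempty set $X^*$ of minimizers, with minimum $F^*$. Fix $x^0$, put $D=\operatorname{dist}(x^0,X^*)$, and take proximal gradient steps of sizes $\tau_1/L,\tau_2/L,\dots$.*

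(i) *With the infinite schedule, $x^m$ converges almost surely to a point of $X^*$. Moreover,*
$$\mathbb E\,m_k\le61\cdot2^{\gamma k},\qquad\mathbb E\big[F(x^{m_k})-F^*\big]\le LD^2\,2^{-k-1},\tag{5.13}$$
*and $F(x^{\bar m})-F^*=o(m^{-1.29})$ almost surely.*

(ii) *With the $m$-step schedule,*
$$\mathbb E\big[F(x^m)-F^*\big]\le156\,LD^2\,m^{-40/31}.$$

*Proof.* After rescaling and subtracting a constant, we may assume $L=1$ and $F^*=0$. By Proposition 5.1 and (5.2), a run of $\mathcal T(T)$ from $a$ to $y$ satisfies
$$\mathbb E\big[2TF(y)+\|y-z\|^2\big]\le\|a-z\|^2\qquad(z\in X^*).\tag{5.14}$$

(i) Applying (5.14) cycle by cycle gives the second bound in (5.13). The first follows from Proposition 5.2, since $25/(1-2^{-\gamma})<61$.

By Markov's inequality and the Borel-Cantelli lemma, almost surely
$$m_{k+1}\le k^22^{\gamma k}\quad\text{and}\quad F(x^{m_k})\le k^22^{-k}$$
for all large $k$. For $m_k\le m<m_{k+1}$ it follows that
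$$m^{1.29}F(x^{\bar m})\le k^5\,2^{-(1-1.29\gamma)k}.$$
This tends to zero because $1.29\gamma=0.99975<1$.

It remains to prove convergence of the whole sequence. Condition on cycles $0,\dots,k$. Let $z_k$ be the projection of $x^{m_k}$ on $X^*$, and put $d_k=\|x^{m_k}-z_k\|$. Given $r>0$, stop at the first $m\ge m_k$ with $\|x^m-z_k\|>r$, or at the end of a later cycle $k'$ if that comes first.

On each cycle that is entered, the first of these conditions is a stopping rule. By (5.1), the terms $\psi$ of the executed steps have a sum with nonnegative expectation. Summing (3.2) shows that the expected squared distance from the stopped iterate to $z_k$ is at most $d_k^2$. Letting $k'\to\infty$, we obtain
$$\mathbb P\Big(\sup_{m\ge m_k}\|x^m-z_k\|>r\ \Big|\ \text{cycles }0,\dots,k\Big)\le\frac{d_k^2}{r^2}.\tag{5.15}$$

Taking $k=0$ and $r\to\infty$ shows that the sequence is almost surely bounded. Since $F(x^{m_k})\to0$ and $F$ is lower semicontinuous, $d_k\to0$ almost surely. By (5.15) and dominated convergence,
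$$\mathbb P\big(\operatorname{diam}\{x^m:m\ge m_k\}>2r\big)\le\mathbb E\min(1,d_k^2/r^2)\longrightarrow0 .$$
These diameters are nonincreasing in $k$, so they tend to zero almost surely. Hence $x^m$ converges, and its limit lies in $X^*$.

(ii) Put $T=(m/50)^{1/\gamma}$. By (5.14), the unconditioned schedule gives $\mathbb EF(y)\le D^2/(2T)$. Since $F\ge0$, conditioning on an event of probability at least $1/2$ at most doubles this bound. By (5.4), the added unit steps do not increase $F$. Finally, $50^{40/31}<156$. □

**Corollary 5.1.** *Suppose also that $x^0\in\operatorname{dom}F$ and that, for some $\chi\ge1$,*
$$F(x)-F^*\ge\frac L{2\chi}\operatorname{dist}(x,X^*)^2\quad\text{for all }x.$$
*Let $m=\lceil(624\chi)^{0.775}\rceil$. After $k$ independent $m$-step schedules,*
$$\mathbb E\big[F(x^{km})-F^*\big]\le2^{-k}\big(F(x^0)-F^*\big).$$

*Proof.* By Theorem 5.1(ii), each schedule multiplies the expected gap by at most $312\chi m^{-40/31}\le1/2$. □

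We return to image restoration and obtain the main result.

**Theorem 5.2.** *Let $A$ be symmetric positive definite, let $\varphi$ be real-valued and convex, and let $L>0$ satisfy $L\ge\|BA^{-1}B^T\|$. Fix $g$ and the starting point. Consider scheme (4.2), or scheme (4.3) with $0<\lambda L<1$.*

(i) *With the infinite schedule, almost surely $u^m$ converges to the solution $u^*$ of (1.1), and*
$$\|u^{\bar m}-u^*\|_A^2=o(m^{-1.29}).$$
*Almost surely, $p^m$ in (4.2) converges to a point of $\mathcal P$, and $v^m$ in (4.3)) converges to a fixed point of $S$.*

(ii) *With the $m$-step schedule,*
$$\mathbb E\|u^m-u^*\|_A^2\le312\,C_0\,m^{-40/31},$$
*where $C_0=L\operatorname{dist}(p^0,\mathcal P)^2$ for (4.2), and $C_0=\frac{\lambda}{1-\lambda L}\operatorname{dist}(v^0,\lambda^{-1}\mathcal P)^2$ for (4.3).*

*In particular, these conclusions hold for the TVL2 and TVL1L2 models.*

*Proof.* By Moreau's decomposition, (4.2) is
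$$p^{m+1}=\operatorname{prox}_{\lambda_m\varphi^*}\big(p^m+\lambda_mBu(p^m)\big).$$
This is the proximal gradient method for the pair in Proposition 3.1(a). Apply Theorem 5.1 and (3.5).

Scheme (4.3) is $v^{m+1}=v^m-\tau_{m+1}(I-S)v^m$. Apply Theorem 5.1 in the inner product $\langle H\cdot,\cdot\rangle$, with $f=\Phi$, $h=0$ and Lipschitz constant $1$. Then use (3.6) and $H\preceq I$.

In both cases $u^m$ is an affine function of the dual iterate, so it converges to $u^*$. □

## 6 Conclusions

Randomizing the times of the long steps accelerates the proximity point algorithm beyond the silver rate, while its iterates still converge almost surely. The proof applies to the general convex proximal gradient method.

The rate is proved at the ends of cycles, or at a prescribed final step, and not at every intermediate iterate. It remains below the rate $O(m^{-2})$ of methods with momentum. The gain over the silver schedule is asymptotic, and we make no claim about practical running times. The constants of Section 4.1 were chosen to be easy to check, and we have not determined the best exponent attainable by random schedules.
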